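# Commutative Information Algebras: The Number of Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

The questions of a commutative information algebra are given by commuting extraction operators or, in a set algebra, by commuting equivalence relations on a set of possible worlds. We ask how many different questions a finite algebra can have. Put $t(1)=1$ and $t(n)=1+\max_{0<a<n}t(a)t(n-a)$, so that $t(n)$ grows like $(1.5028\ldots)^n$. For every $n$, an algebra with $n$ consistent pieces of information has at most $t(n)$ questions. A family of commuting equivalences on $n$ points which is closed under product and intersection also has at most $t(n)$ members. Both bounds are attained. In particular, $t(n)$ is the largest number of congruences of an $n$-element algebra with permuting congruences.

Without closure under intersection the answer changes. For $n\ge 10^{10}$, a largest family of pairwise commuting equivalences on $n$ points has exactly $\binom{n-1}{\lfloor n/2\rfloor-1}+2$ members and is unique up to renaming the points. For these $n$, this extends the theorem of Katona and of Kleitman and Spencer from independent two-block partitions to arbitrary commuting partitions. The formula fails for $n=5$.

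## 1 Introduction and Overview

An information algebra consists of pieces of information, which can be combined, and of questions, each acting by extraction of the part of a piece that concerns it. The algebra is commutative if any two extractions commute. Kohlas & Schmid (2020) prove that the kernels of the extraction operators are then commuting equivalence relations. They deduce that every such algebra is a *set algebra*, in which pieces are sets of possible worlds and questions are commuting equivalences between worlds. Their discussion of finite algebras (Subsection 4.7) turns to the existence of nontrivial families of such equivalences and produces families with three members.

This leaves open how much room commutativity allows. How many different questions can a finite information algebra have? The size of the algebra may be measured by its pieces of information or by its possible worlds, and we treat both measures.

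Section 2 recalls the structures and gives the examples which turn out to be extremal. In Section 3 we count pieces. An algebra with $n$ consistent pieces has at most $t(n)$ questions, where $t(n)$ is the largest number of ways to prune a binary tree with $n$ leaves. The bound is attained on a chain. The proof rests on the commutation of kernels.

In Section 4 we count worlds, assuming that the conjunction of two questions is again a question. The questions then form a lattice of commuting equivalences, and a different argument gives the same sharp bound $t(n)$. This also determines the largest number of congruences of a finite Mal'cev algebra of given size.

Section 5 deals with arbitrary set algebras on $n$ worlds. These admit exponentially more questions. For $n\ge10^{10}$ the maximum is $K(n)+2$, where
$$K(n)=\binom{n-1}{\lfloor n/2\rfloor-1}\sim\frac{2^n}{\sqrt{2\pi n}} .$$
In the unique extremal family all nontrivial questions have two answers. More precisely, we show that asymptotically every other nontrivial question takes up the room of two such questions, and that this factor cannot be improved.

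The closest earlier work is in extremal set theory. Two partitions are *qualitatively independent* if every block of one meets every block of the other. Answering a question of Rényi, Katona (1973) and Kleitman & Spencer (1973) showed that $K(n)$ is the largest number of pairwise independent two-block partitions of an $n$-set. Gargano, Körner & Vaccaro (1993) found the exponential growth rate for any fixed number of blocks. Commutation is the conditional form of this notion: it asks for independence only inside each block of the join, see Finberg, Mainetti & Rota (1996). It permits nested partitions and any number of blocks, so the theorems on independent partitions do not apply. We use the circle method of Katona (1972), together with a lower bound on the number of sets having a given question as their support.

In universal algebra, Freese (1997) bounded the number of congruences of an $n$-element lattice by $2^{n-1}$. Czédli (2018) extended this to algebras with a distributive congruence lattice. We know of no corresponding sharp bound for permuting congruences. The sequence $t(n)$ itself is not new. It was analysed by de Mier & Noy (2012) and counts configurations in trees in Disanto & Rosenberg (2017).

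We write $fx$ for $f(x)$ and $fg$ for $f\circ g$.

## 2 Information Algebras and Their Questions

### 2.1 Structures

*Extraction operators*

Let $(\Phi;\cdot,1,0)$ be a commutative idempotent semigroup with unit $1$ and null element $0$, ordered by $\phi\le\psi$ iff $\phi\cdot\psi=\psi$. Let $E$ be a nonempty set of maps $\Phi\to\Phi$ closed under composition. The pair $(\Phi;E)$ is a (commutative, domain-free) *information algebra* if, for all $\epsilon,\eta\in E$ and $\phi,\psi\in\Phi$,

- (N) $\epsilon0=0$,
- (A) $\phi\cdot\epsilon\phi=\phi$,
- (Q) $\epsilon(\epsilon\phi\cdot\psi)=\epsilon\phi\cdot\epsilon\psi$,
- (C) $\epsilon\eta=\eta\epsilon$.

The members of $E$ are idempotent. We call them the *questions* of the algebra, so questions with the same operator are counted once. The elements of $\Phi_0=\Phi\setminus\{0\}$ are the *consistent* pieces. By (A), every question maps $\Phi_0$ into itself.

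The following fact is contained in Theorem 2.16 of Kohlas & Schmid (2020).

**Lemma 2.1.** *If $\phi,\psi\in\Phi_0$ and $\epsilon\eta\phi=\epsilon\eta\psi$, there is $\xi\in\Phi_0$ with $\epsilon\xi=\epsilon\phi$ and $\eta\xi=\eta\psi$.*

*Proof.* Put $\xi=\epsilon\phi\cdot\eta\psi$. Then $\epsilon\xi=\epsilon\phi\cdot\epsilon\eta\psi=\epsilon\phi\cdot\eta\epsilon\phi=\epsilon\phi$, and symmetrically $\eta\xi=\eta\psi$. By (N), $\xi\ne0$. ∎

*Commuting equivalences*

Let $U$ be a finite nonempty set. For an equivalence $\Theta$ on $U$, let $\Theta[u]$ be the block of $u$ and $b(\Theta)$ the number of blocks. Call $\Theta$ *binary* if $b(\Theta)=2$. The identity relation is $\Delta$ and the all-relation is $\nabla$. Let $\sigma_\Theta X$ be the union of the blocks meeting $X$. If $\sigma_\Theta X=X$, we say that $X$ is *$\Theta$-saturated*, or that $\Theta$ *saturates* $X$.

Equivalences $\Theta,\Gamma$ *commute* if their relational products $\Theta\star\Gamma$ and $\Gamma\star\Theta$ agree. This happens iff $\Theta\star\Gamma$ is an equivalence. It is then the least equivalence containing both, and $\sigma_\Theta\sigma_\Gamma=\sigma_{\Theta\star\Gamma}=\sigma_\Gamma\sigma_\Theta$.

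A set of equivalences closed under $\star$ is a *$\star$-semigroup*. Every family of pairwise commuting equivalences lies in a $\star$-semigroup containing $\Delta$ and $\nabla$. Commutation and products are preserved under restriction to a set saturated by all the equivalences concerned. They are also preserved on passing to the quotient by an equivalence contained in all of them.

A *set algebra* over $U$ is given by a $\star$-semigroup $\mathcal T$ and a family $\Phi$ of subsets of $U$. The family contains $U$ and $\emptyset$ and is closed under intersection and under all $\sigma_\Theta$ with $\Theta\in\mathcal T$. Combination is intersection, and the questions are the restrictions of the $\sigma_\Theta$ to $\Phi$. There are at most $|\mathcal T|$ questions, and exactly $|\mathcal T|$ if $\Phi$ is the power set.

**Lemma 2.2.** *Let $\Theta,\Gamma$ commute, and let $X\subseteq Y$ with $X$ $\Theta$-saturated and $Y$ $\Gamma$-saturated. Then some $Z$ with $X\subseteq Z\subseteq Y$ is saturated by both.*

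*Proof.* Take $Z=\sigma_\Gamma X$. Then $\sigma_\Theta Z=\sigma_\Gamma\sigma_\Theta X=Z$. ∎

**Corollary 2.3.** *Let $\Theta$ commute with a binary equivalence $\Lambda$. If a $\Theta$-saturated set $X\neq\emptyset,U$ is comparable under inclusion with a block $Y$ of $\Lambda$, then $\Theta\subseteq\Lambda$.*

*Proof.* Some $Z$ between $X$ and $Y$ is saturated by both equivalences. Since $Z\ne\emptyset,U$, it is a block of $\Lambda$, so $Z=Y$. Hence $Y$ and its complement are $\Theta$-saturated. ∎

### 2.2 Tree numbers

Define $t(1)=1$ and
$$t(n)=1+\max_{0<a<n}t(a)\,t(n-a)\qquad(n\ge2).$$
The sequence is strictly increasing and begins $1,2,3,5,7,11,16,26,36,56$. For $n\ge10$ one has $\kappa^{n-1/4}<t(n)<\kappa^n$, where $\kappa=1.502836\ldots$ (de Mier & Noy, 2012; see Disanto & Rosenberg, 2017, Section 4.2). Our proofs use only the next lemma.

**Lemma 2.4.** *For positive integers $n_1,\dots,n_r,a,c$ with $r\ge2$:*

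1. $t(n_1)\cdots t(n_r)+1\le t(n_1+\dots+n_r)$;
2. $t(a)+t(c)\le t(a+c-1)+1$.

*Proof.* Item 1 follows from the definition by induction on $r$. For item 2 use induction on $a$, the case $a=1$ being trivial. Write $t(a)=1+t(a')t(a'')$ with $a'+a''=a$. Then
$$t(a+c-1)\ge1+t(a'+c-1)\,t(a'')\ge1+\bigl(t(a')+t(c)-1\bigr)t(a'')\ge t(a)+t(c)-1 .\qquad∎$$

### 2.3 Examples

*Tree questions*

We define a family $\mathcal R_n$ of equivalences on an $n$-element chain $U$. Put $\mathcal R_1=\{\nabla\}$. For $n\ge2$, choose $a$ attaining the maximum in the definition of $t(n)$, and split $U$ into intervals $U',U''$ of sizes $a$ and $n-a$. Let $\mathcal R_n$ consist of $\nabla$ and all unions $\Theta'\cup\Theta''$, where $\Theta'\in\mathcal R_a$ is placed on $U'$ and $\Theta''\in\mathcal R_{n-a}$ on $U''$.

By induction, $\mathcal R_n$ has $t(n)$ members and is closed under $\star$ and $\cap$. All blocks of its members are intervals.

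*Chain algebras*

Adjoin a new greatest element $0$ to the chain $U$, and let combination be the maximum. For $\Theta\in\mathcal R_n$ put $\epsilon_\Theta u=\min\Theta[u]$ and $\epsilon_\Theta0=0$. These maps satisfy (N) and (A). They are idempotent and order-preserving on a chain, so they satisfy (Q).

Moreover $\epsilon_\Theta\epsilon_\Gamma=\epsilon_{\Theta\star\Gamma}$. This is clear if $\Theta$ or $\Gamma$ is $\nabla$, and otherwise it follows by induction on $U'$ and $U''$. We obtain an information algebra with $n$ consistent pieces and $t(n)$ questions.

*Balanced binary questions*

Let $|U|=n\ge3$, put $m=\lfloor n/2\rfloor$ and fix $u\in U$. Let $\mathcal B_n$ consist of $\Delta$, $\nabla$ and the binary equivalences with blocks $X$ and $U\setminus X$, where $|X|=m$ and $u\in X$.

Two different such sets $X$ intersect, are incomparable, and do not cover $U$. So the product of the corresponding equivalences is $\nabla$. Hence $\mathcal B_n$ is a $\star$-semigroup with $K(n)+2$ members.

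## 3 Algebras with Finitely Many Pieces

To make an induction possible, we discard combination and keep only the property in Lemma 2.1.

**Definition 3.1.** A *gluing semigroup* on a finite nonempty set $P$ is a nonempty set $F$ of commuting idempotent maps $P\to P$, closed under composition, such that for $\epsilon,\eta\in F$ and $x,y\in P$:

(G) if $\epsilon\eta x=\epsilon\eta y$, then there is $z\in P$ with $\epsilon z=\epsilon x$ and $\eta z=\eta y$.

We write $\operatorname{Im}F$ for the union of the images of the members of $F$.

Nonempty subsemigroups of gluing semigroups are again gluing semigroups.

**Lemma 3.2.** *Let $F$ be a gluing semigroup, $\alpha\in F$, and $C$ a nonempty fibre of $\alpha$. The maps $\eta\in F$ with $\eta\alpha=\alpha$ send $C$ into itself, and their restrictions form a gluing semigroup on $C$.*

*Proof.* The first assertion follows from $\alpha\eta x=\alpha x$. Suppose $\epsilon\alpha=\alpha$, $x\in C$ and $\epsilon z=\epsilon x$. Then $\alpha z=\alpha\epsilon z=\alpha\epsilon x=\alpha x$. So the element $z$ provided by (G) lies in $C$. ∎

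**Proposition 3.3.** *Every gluing semigroup satisfies $|F|\le t(|\operatorname{Im}F|)$.*

*Proof.* We use induction on $g=|\operatorname{Im}F|$, for all sets $P$ at once. Commuting constant maps are equal. So if all members of $F$ are constant, then $|F|=g=1$.

Otherwise choose a nonconstant $\alpha\in F$ with an image of least size. For $\epsilon\in F$, the image of $\epsilon\alpha$ is $\epsilon P\cap\alpha P$. This is either a single point or all of $\alpha P$. Therefore $F$ is the disjoint union of
$$F^+=\{\eta\in F:\eta\alpha=\alpha\}\quad\text{and}\quad F^-=\{\epsilon\in F:\epsilon\alpha\text{ is constant}\}.$$

Let $C_1,\dots,C_r$ be the nonempty fibres of $\alpha$, so $r\ge2$. Let $a_i\in C_i$ be the value of $\alpha$ on $C_i$, and put $n_i=|C_i\cap\operatorname{Im}F|$. The $n_i$ are positive and have sum $g$. By Lemma 3.2 and induction, the members of $F^+$ have at most $t(n_i)$ different restrictions to $C_i$. If $F^-$ is empty, Lemma 2.4(1) finishes the proof.

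Assume $F^-\neq\emptyset$. Then $F$ contains a unique constant map, and its value is fixed by every member of $F$. We number the fibres so that this value is $a_1$. For $\epsilon\in F^-$ the map $\alpha\epsilon$ is constant, so $\epsilon P\subseteq C_1$. The set $F^-$ is closed under composition. Putting $h=|\operatorname{Im}F^-|\le n_1$, induction gives
$$|F^-|\le t(h).\tag{1}$$

Let $F^0$ be the subsemigroup of those $\eta\in F^+$ which agree with $\alpha$ outside $C_1$. Counting restrictions to the fibres, we get
$$|F^+\setminus F^0|\le t(n_1)\bigl(t(n_2)\cdots t(n_r)-1\bigr).\tag{2}$$

We claim that $\operatorname{Im}F^0\cap\operatorname{Im}F^-=\{a_1\}$. Let $e=\eta e=\epsilon e$ with $\eta\in F^0$ and $\epsilon\in F^-$. Since $\epsilon\alpha$ is constant, (G) gives $z$ with $\epsilon z=e$ and $\alpha z=a_2$. Then $z\in C_2$, so $\eta z=a_2$. It follows that
$$e=\eta\epsilon z=\epsilon\eta z=\epsilon a_2=\epsilon\alpha a_2=a_1,$$
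which proves the claim.

Members of $F^0$ are determined by their restrictions to $C_1$. These restrictions form a gluing semigroup whose images cover at most $n_1-h+1$ points. So
$$|F^0|\le t(n_1-h+1).\tag{3}$$
By Lemma 2.4(2), the right sides of (1) and (3) have sum at most $t(n_1)+1$. Adding (2) gives $|F|\le t(n_1)\cdots t(n_r)+1\le t(g)$. ∎

**Theorem 3.4.** *For every $n\ge1$, the largest number of questions of an information algebra with $n$ consistent pieces is $t(n)$.*

*Proof.* By (N), questions are determined by their restrictions to $\Phi_0$. By Lemma 2.1 these form a gluing semigroup, so Proposition 3.3 gives the bound. The chain algebras attain it. ∎

Condition (G) is essential. Fix a point $o$ of an $n$-set, and consider the maps which send some subset to $o$ and fix all other points. They form a semigroup of $2^{n-1}$ commuting idempotents.

## 4 Lattices of Questions

Asking two questions together corresponds to intersecting their equivalences. In this section $\mathcal L$ is a $\star$-semigroup on $U$ which is closed under intersection and contains $\Delta$ and $\nabla$. It is a lattice with join $\star$. It satisfies the well-known modular law
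$$(\Lambda\star\Gamma)\cap\Theta=\Lambda\star(\Gamma\cap\Theta)\qquad\text{for }\Lambda\subseteq\Theta,$$
since $x\,\Lambda\,z\,\Gamma\,y$ and $x\,\Theta\,y$ imply $z\,\Theta\,y$.

Assume $|U|\ge2$. Fix a maximal member $\Theta$ of $\mathcal L\setminus\{\nabla\}$, with blocks $C_1,\dots,C_r$, where $r\ge2$. Put $\mathcal L^-=\{\Lambda\in\mathcal L:\Lambda\subseteq\Theta\}$, and let $\mathcal L_i$ be the set of restrictions of members of $\mathcal L^-$ to $C_i$.

Let $\Pi$ be the set of all equivalences contained in $\Theta$ whose restriction to each $C_i$ belongs to $\mathcal L_i$. For $\Lambda\in\mathcal L^-$, let $\Pi(\Lambda)$ consist of those $\Xi\in\Pi$ for which $\Lambda$ is the greatest member of $\mathcal L^-$ contained in $\Xi$. These sets are pairwise disjoint, and $\Lambda\in\Pi(\Lambda)$.

We shall show that $\Pi$ has enough elements to account also for the members of $\mathcal L$ outside $\mathcal L^-$.

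**Definition 4.1.** A *transversal over* $\Lambda\in\mathcal L^-$ is a member $\Gamma\ne\nabla$ of $\mathcal L$ with $\Gamma\not\subseteq\Theta$ and $\Gamma\cap\Theta=\Lambda$.

For such a $\Gamma$ we have $\Gamma\star\Theta=\nabla$. So every block of $\Gamma$ consists of exactly $r$ blocks of $\Lambda$, one in each $C_i$.

For the next two lemmas, fix $\Lambda$ and a transversal $\Gamma_0$ over it. Let $k$ be the size of the interval $I=[\Lambda,\Theta]$ of $\mathcal L$. We have $k\ge2$, since $\Lambda=\Theta$ would force $\Gamma_0=\nabla$.

**Lemma 4.2.** $|\Pi(\Lambda)|\ge1+r(k-1)$.

*Proof.* Let $\Lambda'\in I$. By modularity, $\Lambda'=(\Lambda'\star\Gamma_0)\cap\Theta$. Given $x,y\in C_j$, choose $x',y'\in C_i$ with $x\,\Gamma_0\,x'$ and $y\,\Gamma_0\,y'$. Then $x\,\Lambda'\,y$ iff $x'\,\Lambda'\,y'$. So a member of $I$ is determined by its restriction to any single $C_i$.

For $(\Lambda_1,\dots,\Lambda_r)\in I^r$, let $\Xi\in\Pi$ agree with $\Lambda_i$ on $C_i$ for each $i$. Different tuples give different $\Xi$, and always $\Lambda\subseteq\Xi$.

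Suppose $\Lambda_i=\Lambda$ for some $i$. If $\Lambda''\in\mathcal L^-$ is contained in $\Xi$, then $\Lambda''\star\Lambda$ belongs to $I$ and is contained in $\Xi$. It therefore agrees with $\Lambda$ on $C_i$, so it equals $\Lambda$. Thus $\Xi\in\Pi(\Lambda)$. Since $r\ge2$, this applies to the $1+r(k-1)$ tuples with at most one entry different from $\Lambda$. ∎

**Lemma 4.3.** *There are at most $1+(r-1)(k-1)$ transversals over $\Lambda$.*

*Proof.* Since $\nabla$ covers $\Theta$, modularity implies that every transversal over $\Lambda$ covers $\Lambda$. So two different ones have intersection $\Lambda$.

Let $\Gamma\ne\Gamma_0$ be such a transversal and put $\Sigma=\Gamma\star\Gamma_0$. By modularity, $\Sigma=\Gamma_0\star(\Sigma\cap\Theta)$. Here $\Sigma\cap\Theta\in I$. Also $\Sigma\cap\Theta\ne\Lambda$, since otherwise $\Gamma\subseteq\Sigma=\Gamma_0$. Hence at most $k-1$ equivalences $\Sigma$ arise in this way.

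Fix one of them, arising from $\Gamma$, and fix $x\in C_1$. The block $\Sigma[x]$ is the union of the $\Gamma_0$-blocks meeting $\Gamma[x]$. As $\Gamma[x]$ consists of $r$ blocks of $\Lambda$, there are at most $r$ of these. Consequently $\Sigma[x]\cap C_2$ consists of at most $r$ blocks of $\Lambda$.

Every transversal $\Gamma'\subseteq\Sigma$ over $\Lambda$ selects one of these blocks, namely $\Gamma'[x]\cap C_2$. Different transversals select different blocks, because their intersection is $\Lambda\subseteq\Theta$. So $\Sigma$ contains at most $r-1$ transversals over $\Lambda$ besides $\Gamma_0$. ∎

**Theorem 4.4.** *For every $n\ge1$, the largest size of a $\star$-semigroup on an $n$-set which is closed under intersection is $t(n)$.*

*Proof.* The family $\mathcal R_n$ has this size. For the upper bound we use induction on $n$. We may assume that $n\ge2$ and that $\Delta,\nabla\in\mathcal L$.

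Every member of $\mathcal L\setminus\{\nabla\}$ either lies in $\mathcal L^-$ or is a transversal over exactly one $\Lambda\in\mathcal L^-$. For $k\ge2$ we have $1+(r-1)(k-1)\le r(k-1)$. So Lemmas 4.2 and 4.3 show that $\Lambda$ and its transversals together number at most $|\Pi(\Lambda)|$. This also holds if $\Lambda$ has no transversal.

Each $\mathcal L_i$ is closed under $\star$ and $\cap$. By induction and Lemma 2.4(1),
$$|\mathcal L|\le1+|\Pi|=1+\prod_i|\mathcal L_i|\le1+\prod_it(|C_i|)\le t(n).\qquad∎$$

**Corollary 4.5.** *An $n$-element algebra whose congruences permute has at most $t(n)$ congruences. For every $n$ this bound is attained by an algebra with a Mal'cev operation.*

*Proof.* The bound is Theorem 4.4. For sharpness, we define a ternary operation $\mu$ along the recursion for $\mathcal R_n$. If $x,y,z$ all lie in $U'$, or all in $U''$, use the operation already defined there. Otherwise let $\mu(x,y,z)$ be the argument which is alone in its part.

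By induction, $\mu(x,x,z)=z=\mu(z,x,x)$, and $\mu$ preserves every member of $\mathcal R_n$. So $(U;\mu)$ has permuting congruences, and at least $t(n)$ of them. ∎

The existence of a suitable operation also follows from the work of Pixley (1972), since $\mathcal R_n$ is distributive.

## 5 Set Algebras on Finitely Many Worlds

We now drop closure under intersection. Throughout, $|U|=n\ge2$ and $\mathcal T$ is a $\star$-semigroup on $U$ containing $\Delta$ and $\nabla$. Let $\mathcal T_2$ be the set of its binary members. Let $\mathcal T_*$ be the set of its members other than $\Delta$ which have at least three blocks. Put
$$m=\lfloor n/2\rfloor,\qquad N=\binom nm,\qquad p=\frac nN,\qquad D=K(n)-|\mathcal T_2| .$$
Note that $K(n)=m/p$. We shall show that for large $n$ the deficit $D$ is at least about $2|\mathcal T_*|$.

### 5.1 Supports

For $X\subseteq U$, the product of all members of $\mathcal T$ saturating $X$ is the greatest member saturating $X$. We call it the *support* of $X$. This is the least support in the sense of Kohlas (2003).

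Let $\mathcal S(\Theta)$ be the family of sets with support $\Theta$. These families are closed under complement and partition the power set of $U$. We have $\mathcal S(\nabla)=\{\emptyset,U\}$. For binary $\Theta$, the family $\mathcal S(\Theta)$ consists of the two blocks.

**Lemma 5.1.** *$|\mathcal S(\Theta)|\ge2^{\lceil b(\Theta)/2\rceil}$ for every $\Theta\in\mathcal T$.*

*Proof.* Passing to $U/\Theta$ and to the members containing $\Theta$, we may assume $\Theta=\Delta$. For $\Gamma\in\mathcal T\setminus\{\Delta\}$, let $M(\Gamma)$ be the union of its blocks with more than one element.

Call a pair $(I,J)$ with $J\subseteq I\subseteq U$ *good* if no $\Gamma\in\mathcal T\setminus\{\Delta\}$ with $M(\Gamma)\subseteq I$ saturates $J$. In particular, $(U,X)$ is good iff $X\in\mathcal S(\Delta)$.

Let $(I,J)$ be good and $u\notin I$. We claim that one of $(I\cup\{u\},J)$ and $(I\cup\{u\},J\cup\{u\})$ is good. If not, there are $\Gamma,\Gamma'\ne\Delta$ with $M(\Gamma),M(\Gamma')\subseteq I\cup\{u\}$ such that $\Gamma$ saturates $J$ and $\Gamma'$ saturates $J\cup\{u\}$. Since $(I,J)$ is good, $u$ belongs to both $M(\Gamma)$ and $M(\Gamma')$. By Lemma 2.2, one of $J$ and $J\cup\{u\}$ is saturated by both equivalences. So one of $\Gamma,\Gamma'$ saturates both sets and has $\{u\}$ as a block. This contradiction proves the claim.

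Hence for every good pair $(I,J)$ there is $X\in\mathcal S(\Delta)$ with $X\cap I=J$. Starting from the good pair $(\emptyset,\emptyset)$, we find some $X_0\in\mathcal S(\Delta)$.

Neither $X_0$ nor its complement contains a set $M(\Gamma)$, for then $\Gamma$ would saturate $X_0$. Let $I$ be one of these two sets of size at least $|U|/2$. Every pair $(I,J)$ with $J\subseteq I$ is good. This yields $2^{|I|}$ different members of $\mathcal S(\Delta)$. ∎

Summing over $\mathcal T$ already gives $|\mathcal T|\le2^{n-1}$ for every $n$. For the exact bound we give a set more weight the further its size is from $n/2$. Define
$$w(\Theta)=\sum_{X\in\mathcal S(\Theta)}N\Big/\binom n{|X|}.$$
Then
$$w(\Theta)\ge2^{\lceil b(\Theta)/2\rceil}\qquad\text{and}\qquad\sum_{\Theta\in\mathcal T}w(\Theta)=(n+1)N.\tag{4}$$

### 5.2 Chords

Place the elements of $U$ uniformly at random in $n$ positions on a circle. There are $n$ *gaps* between neighbouring positions. A *chord* is a pair of different gaps. It cuts $U$ into two *arcs*, each ordered clockwise. The *support* of the chord is the common support of its arcs, and the chord is *binary* if its support is binary. If two chords share a gap, then their arcs beginning at that gap are nested.

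A set $X\ne\emptyset,U$ is an arc with probability $n/\binom n{|X|}$. Given this event, the orders of $X$ and $U\setminus X$ are independent and uniform. In particular, for $\Theta\ne\nabla$,
$$\mathbb E(\text{number of chords with support }\Theta)=p\,w(\Theta)/2.\tag{5}$$

**Definition 5.2.** A chord with support $\Theta$ is *isolated* if neither of its arcs has a nonempty proper initial segment which is $\Theta$-saturated.

Binary chords are isolated, since their arcs are blocks.

**Lemma 5.3.** *An isolated chord shares no gap with a different chord that is binary.*

*Proof.* Suppose it does. Let $\Theta$ be its support and $\Lambda$ the support of the binary chord. By Corollary 2.3, $\Theta\subseteq\Lambda$. The second gap of the binary chord lies inside an arc $X$ of the isolated chord. It cuts $X$ into its two intersections with the blocks of $\Lambda$. Both are nonempty and $\Theta$-saturated, a contradiction. ∎

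Let $\rho$ be the number of binary chords. They have no gaps in common, so $\rho\le m$. By (4) and (5), $\mathbb E\rho\ge p|\mathcal T_2|$. Therefore
$$0\le\mathbb E(m-\rho)\le pD.\tag{6}$$
This recovers the bound $|\mathcal T_2|\le K(n)$ of Katona and of Kleitman and Spencer, for all $n\ge2$. If equality holds, then $w(\Lambda)=2$ for every $\Lambda\in\mathcal T_2$. This means that the blocks of $\Lambda$ have sizes $m$ and $n-m$.

### 5.3 Heavy and light questions

Call $\Theta\in\mathcal T_*$ *heavy* if $w(\Theta)>n^4$, and *light* otherwise.

**Lemma 5.4.** *If $n\ge7$, the number $H$ of heavy members is at most $2D/n$.*

*Proof.* Suppose first that no member of $\mathcal T_*$ has a one-element block. Let $\Theta$ be heavy and $X\in\mathcal S(\Theta)$, and condition on $X$ being an arc.

With probability at least $1/n$, the last element of $X$ lies in the $\Theta$-block of the first. The same holds independently for $U\setminus X$. If both events occur, the chord is isolated. By (5), the expected number of isolated chords with heavy support is thus at least $Hpn^2/2$.

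By Lemma 5.3, these chords use only the $n-2\rho$ gaps which belong to no binary chord. So there are at most $\binom{n-2\rho}2\le n(m-\rho)$ of them. Now (6) gives $Hpn^2/2\le npD$, as required.

Suppose next that some $\Theta\in\mathcal T_*$ has a one-element block. By Corollary 2.3, $\Theta$ is contained in every member of $\mathcal T_2$. Since $\Theta\ne\Delta$, there are two different points related by all members of $\mathcal T_2$. Identifying them, we obtain $|\mathcal T_2|$ different commuting binary equivalences on $n-1$ points. Hence $|\mathcal T_2|\le K(n-1)$.

The quotient $K(n-1)/K(n)$ is $\frac{n-2}{2(n-1)}$ for even $n$ and $\frac{n+1}{2(n-1)}$ for odd $n$. It is at most $2/3$ for $n\ge7$. So $D\ge K(n)/3\ge N/9$, and (4) gives
$$H\le\frac{(n+1)N}{n^4}\le\frac{9(n+1)D}{n^4}\le\frac{2D}n.\qquad∎$$

For the light members put
$$B=8\log_2n,\qquad W=\sqrt{3n\ln n},\qquad\gamma_n=\frac{12BW+6B^2}{n}.$$
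Then $\gamma_n\to0$. For $n\ge10^{10}$ we have $W\le n/6$ and $\gamma_n<1/3$. Indeed, $W/n$ and $\gamma_n$ are decreasing in this range, and at $n=10^{10}$ they are less than $10^{-4}$ and $0.27$ respectively.

**Lemma 5.5.** *If $\Theta$ is light, then $b(\Theta)\le B$, and every $X\in\mathcal S(\Theta)$ satisfies $\bigl||X|-n/2\bigr|\le W$.*

*Proof.* The first assertion follows from (4). For the second, combine $N\ge2^n/(n+1)$ with Hoeffding's inequality:
$$\frac{2^n}{n^6}\le\frac N{n^4}\le\binom n{|X|}\le2^n\exp\Bigl(-\frac{2(|X|-n/2)^2}{n}\Bigr).\qquad∎$$

The *margin* of a chord consists of the elements which are among the first $\lfloor2W\rfloor$ or the last $\lfloor2W\rfloor$ elements of one of its arcs. Call a chord *clean* if it is isolated, its support is light, and no block of its support is contained in its margin.

**Lemma 5.6.** *Two different clean chords share no gap.*

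*Proof.* Otherwise they have arcs $X\subsetneq X'$ beginning at the common gap, with supports $\Theta$ and $\Theta'$. By Lemma 5.5, $|X'\setminus X|\le2W$. So $X'\setminus X$ lies in the margins of both chords.

By Lemma 2.2, some $Z$ with $X\subseteq Z\subseteq X'$ is saturated by $\Theta$ and $\Theta'$. Then $Z\setminus X$ is $\Theta$-saturated and $X'\setminus Z$ is $\Theta'$-saturated. One of these sets is nonempty. So one of the margins contains a block of the corresponding support, a contradiction. ∎

**Lemma 5.7.** *If $n\ge10^{10}$, there are at most $D/(2-2\gamma_n)$ light members.*

*Proof.* Let $\Theta$ be light and $X\in\mathcal S(\Theta)$. Choose one representative from each block of $\Theta$, and condition on $X$ being an arc. Both arcs have at least $n/3$ elements. A given representative lies in the margin with probability at most $12W/n$. So the probability that some block lies in the margin is at most $12BW/n$.

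In each of the two arcs, choose in advance a largest block. It has at least $n/(3B)$ elements. Suppose the chord is not isolated. Then in one of the arcs, the representative of some other block precedes all elements of the chosen block $C$ or follows all of them. For a given representative this has probability $2/(|C|+1)\le6B/n$. So the chord fails to be isolated with probability at most $6B^2/n$.

Altogether, the chord is clean with conditional probability at least $1-\gamma_n$. Since $b(\Theta)\ge3$, we have $w(\Theta)\ge4$ by (4). By (5), the expected number of clean chords with support $\Theta$ is at least $2(1-\gamma_n)p$.

By Lemmas 5.3 and 5.6, the clean chords and the binary chords are pairwise without common gaps. So there are at most $m-\rho$ clean chords. Taking expectations and using (6) proves the lemma. ∎

### 5.4 The largest families

Adding the bounds of Lemmas 5.4 and 5.7, we obtain

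**Theorem 5.8.** *For $n\ge10^{10}$,*
$$|\mathcal T_*|\le\Bigl(\frac1{2-2\gamma_n}+\frac2n\Bigr)\bigl(K(n)-|\mathcal T_2|\bigr).$$
*In particular, $|\mathcal T_2|+(2-o(1))\,|\mathcal T_*|\le K(n)$ as $n\to\infty$, uniformly in $\mathcal T$.*

The constant $2$ is best possible. Add a new point as a one-element block to every member of $\mathcal B_{n-1}$, and adjoin $\nabla$. The resulting $\star$-semigroup has $|\mathcal T_*|=K(n-1)$, which is asymptotic to $K(n)/2$.

**Theorem 5.9.** *Let $n\ge10^{10}$. Every family of pairwise commuting equivalences on an $n$-set has at most*
$$\binom{n-1}{\lfloor n/2\rfloor-1}+2$$
*members. Equality holds iff the family is $\mathcal B_n$ for some choice of the point $u$.*

*Proof.* Enlarge the family to a $\star$-semigroup $\mathcal T$ containing $\Delta$ and $\nabla$. The coefficient in Theorem 5.8 is less than $4/5$, so
$$|\mathcal T|=2+|\mathcal T_2|+|\mathcal T_*|\le K(n)+2-D/5 .$$
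This gives the bound, and $\mathcal B_n$ attains it.

If the original family attains the bound, then it equals $\mathcal T$, and $D=0$ and $\mathcal T_*=\emptyset$. As observed after (6), all binary members then have blocks of sizes $m$ and $n-m$. For even $n$ there are only $K(n)$ such equivalences, and they all belong to $\mathcal B_n$.

For odd $n$, the blocks of size $m$ intersect pairwise, by Corollary 2.3. We use the equality case of the Erdős–Ko–Rado theorem (Erdős, Ko & Rado, 1961; Hilton & Milner, 1967): if $n>2m$, then any $\binom{n-1}{m-1}$ pairwise intersecting $m$-subsets of an $n$-set have a common point. Taking this point as $u$ gives $\mathcal T=\mathcal B_n$. ∎

An *atom* of an information algebra is a maximal consistent piece. The algebra is *atomistic* if every consistent piece is the infimum of the atoms above it. Such an algebra embeds into a set algebra over its atoms, with different questions represented by different commuting equivalences (Kohlas & Schmid, 2020, Lemma 3.5 and Theorem 3.7). Conversely, the full power set algebra over $U$ is atomistic, with the singletons as atoms. Hence

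**Corollary 5.10.** *For $n\ge10^{10}$, the largest number of questions of a set algebra over $n$ worlds is $K(n)+2$. The same holds for atomistic information algebras with $n$ atoms. As $q\to\infty$, the least number of worlds of a set algebra with at least $q$ questions is $\log_2q+\frac12\log_2\log_2q+O(1)$.*

Some restriction on $n$ is necessary, since $|\mathcal R_5|=7$ while $K(5)+2=6$. We have made no attempt to optimize the threshold $10^{10}$, and we do not know whether the bound of Theorem 5.9 holds for all $n\ge6$.

## 6 Summary

We asked how many questions a finite commutative information algebra can have. With $n$ consistent pieces of information, the answer is $t(n)$ for every $n$. The only consequence of combination needed for the upper bound is that the kernels of the extraction operators commute.

With $n$ possible worlds, the answer depends on whether the questions are closed under conjunction. If they are, it is again $t(n)$ for every $n$, and this is also the largest number of congruences of an $n$-element algebra with permuting congruences. If no such closure is required and $n\ge10^{10}$, the answer is $K(n)+2$. In that range, passing from independent binary questions to arbitrary commuting ones raises the maximum only by the two trivial questions $\Delta$ and $\nabla$. The exact values for smaller $n$ remain open.
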